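# Pseudo Numerical Methods for Diffusion Models with the Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo numerical methods generate samples by solving the probability flow ODE of a diffusion model. Liu, Ren, Lin and Zhao proved that their methods are second-order convergent under a Lipschitz condition, and asked for methods of higher order. Later work reached every fixed order, and then polylogarithmic cost. We determine the best possible dependence on the accuracy. For every data distribution on $\mathbb R^d$ with a finite second moment, we construct a pseudo numerical method that computes the endpoint of the ODE at zero noise within $\delta$, with probability $1-\delta$, from an expected $O(d^2\log^2(d/\delta))$ evaluations of the exact noise predictor. No smoothness is assumed, so the data may lie on a manifold or on any other set. At the price of another factor $d$, the method tolerates evaluation errors of size $(\delta/d)^{O(d)}$. Conversely, every method needs $\Omega(\log^2(1/\delta))$ evaluations, even if it is adaptive and randomized, the predictor is exact, and the data are one-dimensional, smooth and strongly log-concave. In each fixed dimension, the optimal global error after $N$ evaluations is therefore $\exp(-\Theta(\sqrt N))$.

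## 1 Introduction

A diffusion model (Ho et al., 2020) turns a random seed into a sample by calling a noise predictor many times. Deterministic samplers do this by solving an ordinary differential equation (J. Song et al., 2021; Y. Song et al., 2021). Their cost is the number $N$ of calls. Their *global error* is the distance between the output and the exact solution started from the same seed.

Liu et al. (2022) split a step into a gradient part, which combines noise predictions, and a transfer part, which is the DDIM update. Their main theoretical result, Property 3.2 of that paper, says that the resulting pseudo numerical methods (PNDMs) have global error $O(N^{-2})$. Its proof needs a smooth ODE with a Lipschitz constant. For data on a manifold, no such constant exists as the noise tends to zero.

The rate has since been improved. Exponential integrators reach any fixed order under regularity assumptions (Lu et al., 2022; Q. Zhang & Chen, 2023; Zhao et al., 2023). For data in a ball of radius $R$, Gatmiry et al. (2026) follow the ODE down to a noise level $a>0$ with $\widetilde O((R/a)^2\operatorname{polylog}(1/\delta))$ evaluations. If only the law of the output matters, the stochastic sampler of Chen et al. (2026a) has a cost cubic in $\log(1/\delta)$ for general data. To our knowledge, the optimal dependence on $\delta$ has not been determined for the global error. Appendix A.1 covers further related work.

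We settle this dependence up to a constant factor in every fixed dimension.

- **Upper bound.** A pseudo numerical method reaches global error $\exp(-c\sqrt N/d)$ at zero noise, up to a polynomial prefactor, assuming only a second moment (Property 3.4). If it stops at a fixed noise level $a>0$, it converges exponentially in $N$, and its cost grows only logarithmically in $1/a$.
- **Lower bound.** No method has global error below $\exp(-C\sqrt N)$, even for exact predictors and for data that are close to a Gaussian in any prescribed number of derivatives (Property 3.5).
- **Optimal cost.** For every terminal noise level $0\le a\le\log^{-6}(1/\delta)$, the optimal number of evaluations is
$$\Theta\Big(\log\frac1\delta\cdot\log\frac1{\max\{a,\delta\}}\Big).$$

## 2 Background

This section fixes the ODE and the cost model. Throughout, $|\cdot|$ is the Euclidean norm on $\mathbb R^d$ or $\mathbb C^d$, and $u_1,\dots,u_d$ is the standard basis. The letters $c,C$ denote positive absolute constants that may change from line to line.

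### 2.1 Diffusion Model and Differential Equation

Let $Y\sim\mu$ be the data, with $\mathbb E|Y|^2\le R^2$ and $R\ge1$. We divide the DDPM state by $\sqrt{\bar\alpha_t}$ and use $\sigma=\sqrt{(1-\bar\alpha_t)/\bar\alpha_t}$ as time, which removes the variance schedule from all formulas. The noisy data then have density $\mu_\sigma=\mu*\mathcal N(0,\sigma^2I)$, and the exact noise predictor is $\epsilon(x,\sigma)=-\sigma\nabla\log\mu_\sigma(x)$. The ODE is
$$
x'(\sigma)=\epsilon(x(\sigma),\sigma),\qquad x(T)\sim\mu_T, \tag{1}
$$
where $T\ge1$. We call $x(T)$ the seed. The solution satisfies $x(\sigma)\sim\mu_\sigma$, and the limit $x(0)\sim\mu$ exists almost surely (Appendix A.2).

### 2.2 Numerical Method

A *method* receives the seed, evaluates $\epsilon$ at points of $\mathbb R^d\times(0,\infty)$ of its choice, and returns an approximation $\hat x$ of $x(a)$. The terminal level $a\in[0,T)$ is given, and $a=0$ is the main case. A method may be adaptive and randomized. It knows $d,R,T,a$ and the target accuracy $\delta$, but not $\mu$. Only evaluations of $\epsilon$ are counted.

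A *pseudo numerical method* in the sense of Liu et al. (2022) takes steps $x_{n+1}=\phi(x_n,e_n',\sigma_n,\sigma_{n+1})$. The gradient part $e_n'$ is built from values of $\epsilon$. In our coordinates the transfer part is
$$\phi(x,e,\sigma,\sigma')=x+(\sigma'-\sigma)e .$$

## 3 Optimal Pseudo Numerical Method

There are about $\log(1/\delta)$ dyadic noise scales above $\delta$, and we compute about $\log(1/\delta)$ digits on each. To reach cost $\log^2(1/\delta)$ in fixed dimension, we need a bounded number of steps per scale on average, and a bounded number of evaluations per digit. We first rescale a step to a standard form. We then meet the two requirements with a step size rule and a gradient part. Finally we state the convergence rate and the matching lower bound.

### 3.1 Formula Transformation

Define
$$
Z(x,\sigma)=\mathbb E\,e^{-|x-Y|^2/2\sigma^2}\in(0,1],\qquad K(x,\sigma)=1+\log\frac{Z(x,2\sigma)}{Z(x,\sigma)}\ge1 .
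$$
The number $K$ takes the place of a Lipschitz constant. Put $c_0=10^{-5}$. Given $x$, $\sigma$, a number $k\ge1$ and a step $0<h\le c_0\sigma/k$, set
$$
r=\frac{\sigma}{200\sqrt k},\qquad F(t,w)=-\frac hr\,\epsilon(x+rw,\sigma-ht). \tag{2}
$$
If $w'=F(t,w)$ and $w(0)=0$, then the exact step of (1) from $(x,\sigma)$ to level $\sigma-h$ ends at $x+rw(1)$.

Call $F$ *admissible* if it extends holomorphically to $\{|t|<4,\ |w|<2\}\subset\mathbb C\times\mathbb C^d$ and satisfies $|F|\le1/100$ there.

**Property 3.1.** *If $k\ge K(x,\sigma)$, then $F$ is admissible.*

### 3.2 Step Size

The value $K(x,\sigma)$ is of order $d$ on average, but it can be much larger at some scales of a trajectory. We therefore bound it at each step, using $d+1$ evaluations at *twice* the current noise level:
$$
\hat V(x,\sigma)=d+|\epsilon(x,2\sigma)|^2-\sum_{i=1}^d\frac{\epsilon_i(x+2\sigma\rho u_i,2\sigma)-\epsilon_i(x,2\sigma)}{\rho}.
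$$

**Property 3.2.** *There is an absolute constant $c_1>0$ with the following property. Suppose that $K(x,2\sigma)\le\Lambda$, that $0<\rho\le c_1/(d\Lambda^{3/2})$, and that each evaluation has error at most $\rho^2/100$. Then*
$$K(x,\sigma)\le3+2\hat V(x,\sigma)\le6K(x,2\sigma).$$

Properties 3.1 and 3.2 are proved in Appendix A.3.

### 3.3 Gradient Part

Let $p\ge2$ be a power of two, and let $\rho=2^{-p}/d$. We want an approximation $\hat w$ of $w(1)$ with error $2^{-p}$. Collocation with Picard iteration would use about $p$ nodes in each of a growing number of sweeps. The next two rules have cost linear in $p$.

**Explicit rule.** Let $t_j=2^{-p\,3^{p-j}}$ and $\hat b_0=F(0,0)$. Write $P_j(t)=\sum_{i<j}\hat b_i\,t^{i+1}/(i+1)$. For $j=1,\dots,p-1$, compute
$$
\hat b_j=t_j^{-j}\big(F(t_j,P_j(t_j))-P_j'(t_j)\big).
$$
Return $\hat w=P_p(1)$.

**Newton rule.** Start from $P=0$. For $m=2,4,8,\dots,p$, do the following.

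1. Let $t_1,\dots,t_m$ be the Gauss–Legendre nodes of $[0,1]$. For $v=(v_1,\dots,v_m)$, let $Q[v](t)$ be the integral over $[0,t]$ of the polynomial of degree less than $m$ with values $v_j$ at $t_j$.
2. Evaluate $g_j=F(t_j,P(t_j))$, and the matrix $J_j$ with columns $\big(F(t_j,P(t_j)+\rho u_i)-g_j\big)/\rho$.
3. Solve the linear system $v_j=g_j+J_j\big(Q[v](t_j)-P(t_j)\big)$, taking $v=0$ if it is singular. Replace $P$ by $Q[v]$.

Return $\hat w=P(1)$.

**Property 3.3.** *If $F$ is admissible, both rules give $|\hat w-w(1)|\le2^{-p}$. The explicit rule uses $p$ exact evaluations. The Newton rule uses at most $2(d+1)p$ evaluations, each of which may have error $\rho^2/100$.*

The proof is in Appendix A.4. Our gradient part is $e'=-r\hat w/h$. With the explicit rule, $e'$ is a linear combination of $p$ noise predictions whose coefficients depend only on $p$, and every stage point is produced by the transfer part. The step is then an explicit pseudo Runge–Kutta step.

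### 3.4 Algorithm

For $0<\delta\le1/3$, set
$$
L=\log\frac{dRT}{\delta},\qquad L_a=\min\Big\{L,\ 1+\log\frac Ta\Big\},\qquad\Lambda=12dL,\qquad\sigma_*=\max\{a,e^{-4L}\},
$$
with $L_0=L$. Let $p$ be the least power of two that is at least $C_1dL$, where $C_1$ is an absolute constant fixed in Appendix A.5. Let $\rho=2^{-p}/d$.

> **Algorithm 1**
>
> 1. Set $x_0=x(T)$, $\sigma_0=T$ and $n=0$.
> 2. While $\sigma_n>\sigma_*$:
>    - Let $k_n$ be $3+2\hat V(x_n,\sigma_n)$, clipped to $[1,6\Lambda]$.
>    - Set $h_n=\min\{c_0\sigma_n/k_n,\ \sigma_n-\sigma_*\}$ and $\sigma_{n+1}=\sigma_n-h_n$.
>    - Form $r_n$ and $F$ from $(x_n,\sigma_n,k_n,h_n)$ by (2), and compute the gradient part $e_n'$.
>    - Set $x_{n+1}=\phi(x_n,e_n',\sigma_n,\sigma_{n+1})$ and increase $n$ by one.
> 3. Return $\hat x=x_n$.

### 3.5 Convergence Rate

**Property 3.4 (main result, upper bound).** *Let $\mu$ be any distribution on $\mathbb R^d$ with $\mathbb E|Y|^2\le R^2$. Let $0\le a<T$ and $0<\delta\le1/3$. With either rule, Algorithm 1 satisfies*
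$$\mathbb P\big(|\hat x-x(a)|>\delta\big)\le\delta .$$
*The expected number of evaluations is at most $Cd^2LL_a$ with the explicit rule, and at most $Cd^3LL_a$ with the Newton rule. With the Newton rule, both conclusions remain true when every evaluation has an arbitrary error of norm at most $e^{-CdL}$.*

The only randomness here is the seed. The proof is in Appendix A.5, which also treats Gaussian seeds.

For the lower bound, fix an integer $s\ge2$. Let $\mathcal P_s$ be the class of distributions on $\mathbb R^d$ with density proportional to
$$
(1+f(y_1))\,e^{-|y|^2/2},\qquad f\in C^\infty(\mathbb R),\quad\max_{0\le j\le s}\|f^{(j)}\|_\infty\le\tfrac1{100}.
$$
These distributions are strongly log-concave, have Lipschitz scores, and have second moment at most $2d$.

**Property 3.5 (main result, lower bound).** *There are $c_s,\delta_s>0$, depending only on $s$, such that the following holds for all $d\ge1$, $T\ge1$, $0<\delta\le\delta_s$ and $0\le a\le\log^{-6}(1/\delta)$. Suppose that a method with exact evaluations satisfies $\mathbb P(|\hat x-x(a)|\le\delta)\ge1/2$ for every $\mu\in\mathcal P_s$. Then, for some $\mu\in\mathcal P_s$, its expected number of evaluations is at least*
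$$c_s\log\frac1\delta\cdot\log\frac1{\max\{a,\delta\}} .$$

In one dimension, $x(0)$ is a quantile, so it is determined by integrating $\mu$ against step functions. An evaluation of $\epsilon$ reveals only integrals of $\mu$ against one Gaussian and its derivative. Appendix A.6 shows that few Gaussians cannot approximate a step well, and Appendix A.7 deduces the lower bound.

For fixed $d$, $T$ and $R\ge\sqrt{2d}$, the two bounds agree up to a constant factor. At $a=0$ they give the optimal convergence rate.

**Property 3.6.** *Fix $d$, $T\ge1$ and $R\ge\sqrt{2d}$. Let $\delta_N$ be the infimum of those $\delta$ for which some method, using at most $N$ evaluations, has $\mathbb P(|\hat x-x(0)|\le\delta)\ge1/2$ for every $\mu$ with $\mathbb E|Y|^2\le R^2$. For all large $N$,*
$$e^{-C\sqrt N}\le\delta_N\le dRT\,e^{-c\sqrt N/d}.$$

*Proof.* The left inequality is Property 3.5 with $s=2$. For the right one, take $\delta\le1/4$ and stop Algorithm 1 if it would exceed four times the cost bound of Property 3.4. By Markov's inequality it still succeeds with probability at least $1/2$. ∎

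## 4 Discussion

Pseudo numerical methods can converge faster than every power of $N$, all the way to zero noise, with no regularity of the data. The resulting rate $\exp(-\Theta(\sqrt N))$ is optimal among all methods. The result is theoretical, and we have neither optimized constants nor run experiments. Three questions remain.

1. **Dimension.** We do not claim that the factors $d^2$ and $d^3$ are optimal. Samplers that are only required to be accurate in law have much smaller factors.
2. **Learned predictors.** Our analysis concerns the exact predictor and uniform approximations of it. The explicit rule needs exact evaluations, because its nodes are extremely close together. The Newton rule shows that the rate does not depend on this feature, but its tolerance is far stricter than an $L^2$ error bound.
3. **Accuracy in law.** Our upper bound implies accuracy in law at a cost quadratic in $\log(1/\delta)$. Our lower bound concerns the global error, and does not rule out faster samplers that leave the trajectory of the seed.

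## A Appendix

### A.1 Related Work

**Upper bounds.** Huang et al. (2025), Li et al. (2025) and Wei & Huang (2026) prove total variation bounds for high-order ODE samplers, at a cost that is an arbitrarily small power of $1/\delta$. S. Zhang (2026) obtains finite orders uniformly down to zero noise, under smoothness assumptions on the manifold or the trajectories. Chen et al. (2026a) reach error $\delta$ in the bounded Lipschitz metric with $O(d\log^3((d+R^2)/\delta))$ evaluations, and with fewer for data of low intrinsic dimension. Chen et al. (2026b) and Wang & Zhang (2026) reduce the dimension factor to $\sqrt d$, up to logarithms. These last three samplers are stochastic and do not approximate the solution of (1). They are better than ours in dimension and in tolerance to score error.

**Lower bounds.** The lower bounds of Xun & Price (2026), Chen et al. (2026b) and Wang & Zhang (2026) concern the dimension, in a model where scores may be inexact. Property 3.5 concerns the accuracy, and holds for exact scores in dimension one.

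**Origin of the tools.** Complex neighborhoods of the shape used in Property 3.1 appear in arXiv:2612.37978. Chen et al. (2026b) also use analytic continuation, and choose steps from an estimate of the posterior covariance. Our step size rule uses the doubled noise level to bound an exponential moment with no logarithmic loss.

Nearly coalescing Runge–Kutta nodes occur in the work on limiting formulas, such as Ono (1989). Newton iteration with doubling precision is classical (Brent & Kung, 1978), as is the $L^2$ stability of interpolation at Gauss nodes (Erdős & Turán, 1937).

Lemma A.1 adapts the zero count of Kalai et al. (2010). Lemma A.2 uses the trapezoidal rule of sinc approximation (Stenger, 1993). Root-exponential rates for sums of Gaussians, including alternation arguments, are studied in arXiv:2612.31705. We claim no novelty for that technique, and prove the discrete version that we need. The use of a Gaussian prior against adaptive linear information is standard (Traub et al., 1988).

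### A.2 Basic Identities

Let $\mathbb E_{x,\sigma}$ denote expectation under the posterior law of $Y$, which is $e^{-|x-y|^2/2\sigma^2}\mu(dy)/Z(x,\sigma)$. Under it, put $U=(x-Y)/\sigma$. Since $Z=(2\pi\sigma^2)^{d/2}\mu_\sigma$, differentiation gives
$$
\epsilon(x,\sigma)=\mathbb E_{x,\sigma}U,\qquad\sigma\,\partial_x\epsilon(x,\sigma)=I-\operatorname{Cov}_{x,\sigma}(U). \tag{3}
$$
For $\lambda>0$, the definitions give
$$
\mathbb E_{x,\sigma}\,e^{(1-\lambda^{-2})|U|^2/2}=\frac{Z(x,\lambda\sigma)}{Z(x,\sigma)},\qquad\int\frac{Z(x,\lambda\sigma)}{Z(x,\sigma)}\,\mu_\sigma(x)\,dx=\lambda^d. \tag{4}
$$

Also $\mathbb E_{x,\sigma}e^{|U|^2/2}=1/Z$. Jensen's inequality therefore gives $|\epsilon|^2\le2\log(1/Z)\le(|x|+R)^2/\sigma^2$. So $\epsilon$ is smooth with linear growth, and (1) has a smooth flow on $\sigma>0$. The heat equation reads $\partial_\sigma\mu_\sigma+\operatorname{div}(\mu_\sigma\epsilon)=0$. Hence $x(\sigma)\sim\mu_\sigma$, and
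$$
\frac{d}{d\sigma}\log Z(x(\sigma),\sigma)=\frac d\sigma-\operatorname{div}\epsilon=\frac{\operatorname{tr}\operatorname{Cov}_{x(\sigma),\sigma}(U)}{\sigma}\ge0. \tag{5}
$$

When $x\sim\mu_\sigma$, the vector $U$ is unconditionally standard Gaussian. By (3),
$$
\mathbb E\int_0^{\sigma}|x'(u)|\,du\le\sigma\sqrt d. \tag{6}
$$
Thus $x(0)$ exists almost surely and has law $\mu$.

Finally, for $\sigma'>\sigma$, the Cauchy–Schwarz inequality gives $|x'-y|^2/\sigma'^2\le|x-y|^2/\sigma^2+|x-x'|^2/(\sigma'^2-\sigma^2)$. This yields the Harnack inequality
$$
Z(x',\sigma')\ge Z(x,\sigma)\exp\Big(-\frac{|x-x'|^2}{2(\sigma'^2-\sigma^2)}\Big). \tag{7}
$$

### A.3 Analyticity and Step Size

**Proof of Property 3.1.** Let $k\ge K(x,\sigma)$. We first show that $(v,\zeta)\mapsto\epsilon(x+\sigma v,\sigma\zeta)$ has a holomorphic extension satisfying
$$
|\epsilon(x+\sigma v,\sigma\zeta)|\le3\sqrt k\qquad\text{for }|v|<\frac1{100\sqrt k},\quad|\zeta-1|<\frac1{100k}. \tag{8}
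$$
Write $\mathbb E$ for $\mathbb E_{x,\sigma}$. For real $v$ and $\zeta$ in this region, reweighting the posterior gives
$$
\epsilon(x+\sigma v,\sigma\zeta)=\frac1\zeta\Big(v+\frac{\mathbb E[Ue^A]}{\mathbb E[e^A]}\Big),\qquad A=-\frac{U\cdot v}{\zeta^2}-\frac{(\zeta^{-2}-1)|U|^2}2 .
$$
We use the same formula for complex arguments, with the bilinear dot product.

Put $B=1+|U|^2/k$. In the region of (8), $|\zeta^{-2}|\le1.03$ and $|\zeta^{-2}-1|\le2.1|\zeta-1|$, so $|A|\le B/50$. By (4) with $\lambda=2$, we have $\mathbb Ee^{3|U|^2/8}\le e^k$. Jensen's inequality gives $\mathbb E|U|^2\le8k/3$ and $\mathbb Ee^{3B/8}\le e^{11/8}<4$. Applying it once more,
$$
|\mathbb Ee^A-1|\le4^{8/150}-1<0.1,\qquad|\mathbb E[Ue^A]|\le\big(\tfrac83k\cdot4^{8/75}\big)^{1/2}<2\sqrt k .
$$
Both expectations are holomorphic by dominated convergence. This proves (8).

Now take $v=rw/\sigma$ and $\zeta=1-ht/\sigma$. For $|w|<2$ and $|t|<4$ these lie in the region of (8). There $|F|\le3\sqrt k\,h/r\le600c_0<1/100$. ∎

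**Proof of Property 3.2.** Let $V=\mathbb E_{x,2\sigma}|U|^2$. By (3),
$$V=d+|\epsilon(x,2\sigma)|^2-2\sigma\operatorname{div}\epsilon(x,2\sigma).$$
Apply (4) at level $2\sigma$, once with $\lambda=1/2$ and once with $\lambda=2$. Jensen's inequality gives
$$
K(x,\sigma)\le1+\tfrac32V,\qquad V\le\tfrac83\big(K(x,2\sigma)-1\big). \tag{9}
$$

Next apply (8) at level $2\sigma$ with $k=\Lambda$. By Cauchy's estimate, the second directional derivatives of $v\mapsto\epsilon(x+2\sigma v,2\sigma)$ are at most $C\Lambda^{3/2}$ for $|v|\le1/(200\sqrt\Lambda)$. Including evaluation errors, each difference quotient in $\hat V$ is within $C\Lambda^{3/2}\rho$ of the corresponding derivative. The term $|\epsilon|^2$ has error at most $C\sqrt\Lambda\rho^2$. Hence $|\hat V-V|\le Cd\Lambda^{3/2}\rho\le1$ if $c_1$ is small enough. So $1+2V\le3+2\hat V\le5+2V$, and (9) finishes the proof. ∎

### A.4 Local Error of the Gradient Part

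Let $F$ be admissible. For $|t|<4$ and $|w|,|\tilde w|\le1$, Cauchy's estimates give
$$
\|\partial_wF(t,w)\|\le\tfrac1{100},\qquad|F(t,\tilde w)-F(t,w)-\partial_wF(t,w)(\tilde w-w)|\le\tfrac1{100}|\tilde w-w|^2. \tag{10}
$$
By Picard iteration, any solution with $|w(0)|\le1/2$ is holomorphic on $|t|<4$ and satisfies $|w(t)-w(0)|\le|t|/100$. For the solution with $w(0)=0$, it follows that
$$w'(t)=\sum_{j\ge0}b_jt^j,\qquad|b_j|\le4^{-j}/100 .$$

**Proof of Property 3.3, explicit rule.** We have $\hat b_0=b_0$. We show by induction that $|\hat b_j-b_j|\le t_j$ for $1\le j<p$. Put $t=t_j\le1/64$. Since $t_{j-m}=t^{3^m}$ and $3^m-m\ge m+1$,
$$
S:=\sum_{i<j}|\hat b_i-b_i|\,t^i\le t^j\sum_{m\ge1}t^{3^m-m}\le2t^{j+2}.
$$
Also $|P_j(t)-w(t)|\le S+t^{j+1}/50$. The definition of $\hat b_j$ gives
$$
t^j(\hat b_j-b_j)=\big[F(t,P_j(t))-F(t,w(t))\big]+\sum_{i<j}(b_i-\hat b_i)t^i+\sum_{i>j}b_it^i .
$$
By (10), the right side has norm at most $2S+t^{j+1}/25$. Thus $|\hat b_j-b_j|\le4t^2+t/25\le t$, which completes the induction. Finally,
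$$|P_p(1)-w(1)|\le\sum_{j=1}^{p-1}t_j+\sum_{j\ge p}|b_j|\le2\cdot8^{-p}+4^{-p}\le2^{-p}.\qquad∎$$

**Proof of Property 3.3, Newton rule.** Let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$. Gauss quadrature has positive weights with sum one, and it integrates the squared norm of the interpolant exactly. By Cauchy–Schwarz,
$$\|Q[v]\|_\infty\le\max_j|v_j|.$$
Let $v_j^*=w'(t_j)$. Comparing $w'$ with its Taylor polynomial of degree $m-1$ gives $\|Q[v^*]-w\|_\infty\le2\sum_{j\ge m}|b_j|\le2^{-m}/10$.

We show that round $m$ turns the bound $\|P-w\|_\infty\le2^{-m/2}$ into $\|P-w\|_\infty\le2^{-m}$. The first bound holds at $m=2$, since $\|w\|_\infty\le1/100$.

All evaluation points lie in the unit ball. By (10), each column of $J_j$ differs from that of $\partial_wF(t_j,P(t_j))$ by at most $3\rho/100$, evaluation errors included. The error in operator norm is therefore at most $3\cdot2^{-p}/100$, and $\|J_j\|\le1/25$. So the linear system is the fixed point equation of a contraction, and it has a unique solution $v$. This solution satisfies
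$$
v_j-v_j^*=J_j\,(Q[v]-w)(t_j)+\big[g_j+J_j\,(w-P)(t_j)-F(t_j,w(t_j))\big].
$$
By (10), the bracket has norm at most $(\rho^2+3\cdot2^{-p}+2^{-m})/100\le2^{-m}/20$. Hence $E=\|Q[v]-w\|_\infty$ obeys
$$E\le E/25+2^{-m}/20+2^{-m}/10,$$
which gives $E\le2^{-m}$. Round $m$ costs $(d+1)m$ evaluations, and $2+4+\dots+p<2p$. ∎

### A.5 Global Error and Cost

We prove Property 3.4. Note that $e^L\ge3$, $e^{-L}\le\delta$ and $\log(T/\sigma_*)\le5L_a$.

**Choice of $p$.** Each step except the last lowers $\log\sigma$ by at least $c_0/(6\Lambda)$. So, for every seed, the number of steps is at most
$$\bar n=1+30\Lambda L_a/c_0\le CdLL_a .$$
Also $r_{\min}\le r_n\le T$, where $r_{\min}=\sigma_*/(200\sqrt{6\Lambda})$. Each of $\bar n$, $T$, $e^\Lambda$, $1/\delta$ and $1/r_{\min}$ is at most $e^{CdL}$. We can therefore fix the absolute constant $C_1$ so that
$$
2^{-p}\le c_1\Lambda^{-3/2},\qquad3\bar nTe^\Lambda2^{-p}\le\min\Big\{\frac\delta2,\ \frac{r_{\min}}{2\bar n}\Big\}. \tag{11}
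$$
With the Newton rule we allow errors up to $\rho^2/100\ge e^{-CdL}$ in $\epsilon$. Since $h_n/r_n\le1$, the resulting errors in $F$ are no larger.

**A good set of seeds.** Let $\mathcal E$ be the event that
$$
\int_0^{e^{-4L}}|x'(\sigma)|\,d\sigma\le\frac\delta2\qquad\text{and}\qquad Z(x(\sigma_*),\sigma_*)\ge e^{2-\Lambda}.
$$
By (6), the first condition fails with probability at most $2e^{-3L}$.

For the second, let $\bar R=2e^{L/2}(R^2+d\sigma_*^2)^{1/2}$, so that $\bar R/\sigma_*\le e^{7L}$. Markov's inequality gives $\mathbb P(|x(\sigma_*)|>\bar R)\le e^{-L}/4$. Inside the ball of radius $\bar R$, the set where $Z(\cdot,\sigma_*)<e^{2-\Lambda}$ has $\mu_{\sigma_*}$-mass at most
$$e^{2-\Lambda}\frac{(2\bar R)^d}{(2\pi\sigma_*^2)^{d/2}}\le e^{2-5dL}\le e^{-3L}.$$
Adding the three bounds gives $\mathbb P(\mathcal E^c)\le e^{-L}$.

**Comparison with the exact trajectory.** Define
$$M(\sigma)=2+\log\frac{Z(x(\sigma),10\sigma)}{Z(x(\sigma),\sigma)}\ge2 .$$
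By (4) and Jensen's inequality, $\mathbb EM(\sigma)\le2+d\log10\le5d$. On $\mathcal E$, the monotonicity in (5) and the bound $Z\le1$ give $M(\sigma)\le\Lambda$ for all $\sigma\in[\sigma_*,T]$.

Suppose that $\sigma_n/2\le\sigma\le\sigma_n$ and $|x_n-x(\sigma)|\le\sigma_n$. Then (7) gives
$$Z(x_n,2\sigma_n)\ge e^{-1/6}Z(x(\sigma),\sigma),\qquad Z(x(\sigma),10\sigma)\ge e^{-1/18}Z(x_n,4\sigma_n).$$
Under these two conditions, therefore,
$$
K(x_n,2\sigma_n)\le M(\sigma). \tag{12}
$$

**Error propagation.** Work on $\mathcal E$. Put $\Delta_n=|x_n-x(\sigma_n)|$ and $Z_n=Z(x(\sigma_n),\sigma_n)\in[e^{-\Lambda},1]$. We prove by induction that
$$
Z_n\Delta_n\le n\,(1+1/\bar n)^n\,T2^{-p}. \tag{13}
$$
This is clear for $n=0$. Assume it for $n$. Then (11) gives $\Delta_n\le r_{\min}/(2\bar n)$. By (12) with $\sigma=\sigma_n$, we have $K(x_n,2\sigma_n)\le\Lambda$. Property 3.2 now shows that the clipping is inactive and that
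$$
K(x_n,\sigma_n)\le k_n\le6K(x_n,2\sigma_n). \tag{14}
$$
By Property 3.1, the function $F$ of this step is admissible.

Let $w$ solve $w'=F(t,w)$ with $w(0)=0$. The function $w^*(t)=(x(\sigma_n-h_nt)-x_n)/r_n$ solves the same equation, and $|w^*(0)|\le1/(2\bar n)$. Both solutions stay in the unit ball for $0\le t\le1$. By (10) and Grönwall's inequality, $D=w-w^*$ satisfies $|D(t)|\le2|D(0)|\le1/\bar n$ there.

Write $\sigma=\sigma_n-h_nt$. By (3) and (5),
$$
\partial_wF(t,w^*(t))=\frac{h_n}\sigma\big(\operatorname{Cov}_{x(\sigma),\sigma}(U)-I\big)\preceq\Big(-\frac d{dt}\log Z(x(\sigma),\sigma)\Big)I .
$$
Combining this with (10),
$$
\frac12\frac d{dt}|D|^2\le\Big(-\frac d{dt}\log Z(x(\sigma),\sigma)+\frac1{100\bar n}\Big)|D|^2 .
$$
Hence $Z_{n+1}|D(1)|\le(1+1/\bar n)Z_n|D(0)|$. Since $x_{n+1}=x_n+r_n\hat w$, Property 3.3 gives
$$Z_{n+1}\Delta_{n+1}\le(1+1/\bar n)Z_n\Delta_n+T2^{-p}.$$
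This proves (13).

At the final index, (11) and (13) give $|\hat x-x(\sigma_*)|\le\delta/2$. On $\mathcal E$ we also have $|x(\sigma_*)-x(a)|\le\delta/2$. This proves the error bound.

**Number of steps.** On $\mathcal E$, for every $\sigma\in[\sigma_{n+1},\sigma_n]$, we have just seen that $|x(\sigma)-x_n|\le r_n\le\sigma_n$. So (12) and (14) give $k_n\le6M(\sigma)$ throughout the step. For every step except the last,
$$\int_{\sigma_{n+1}}^{\sigma_n}M(\sigma)\frac{d\sigma}\sigma\ge\frac{k_n}6\cdot\frac{h_n}{\sigma_n}=\frac{c_0}6 .$$
The expected number of steps is therefore at most
$$
1+\frac6{c_0}\int_{\sigma_*}^T\mathbb EM(\sigma)\frac{d\sigma}\sigma+\bar n\,\mathbb P(\mathcal E^c)\le CdL_a .
$$
A step costs $d+1+p\le CdL$ evaluations with the explicit rule, and at most $(d+1)(2p+1)\le Cd^2L$ with the Newton rule. ∎

**Gaussian seeds.** By convexity of relative entropy and Pinsker's inequality, $\mu_T$ is within $R/(2T)$ of $\mathcal N(0,T^2I)$ in total variation. Take $T=R/\delta$ and draw the seed from this Gaussian. The failure probability grows by at most $\delta/2$. The expected number of steps grows by at most $\delta\bar n/2$, so the cost bounds gain a factor $O(1+\delta L)$. For $a=0$, the law of the output is within $O(\delta)$ of $\mu$ in the bounded Lipschitz metric.

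### A.6 Approximation of a Step by Gaussians

Let $\gamma_\sigma$ be the density of $\mathcal N(0,\sigma^2)$ on $\mathbb R$, and let $\Phi$ be the standard normal distribution function. Let $\mathcal G_N$ be the set of sums of at most $N$ terms of the form
$$\alpha\,\gamma_\sigma(y-z)+\beta\,\gamma_\sigma'(y-z),\qquad\alpha,\beta,z\in\mathbb R,\quad\sigma>0 .$$
Equivalently, each term is an affine function times a Gaussian.

The number of sign changes of a function $G$ is the supremum of the $k$ for which there are $y_0<\dots<y_k$ with $G(y_{i-1})G(y_i)<0$ for all $i$. An upper bound on this number passes to pointwise limits. We use the classical variation diminishing property: convolving a bounded piecewise continuous function with $\gamma_\sigma$ does not increase its number of sign changes (Karlin, 1968, Chapter 5).

**Lemma A.1.** *For $N\ge1$, a pointwise limit of functions in $\mathcal G_N$ has at most $2N-1$ sign changes.*

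*Proof.* It suffices to treat $G\in\mathcal G_N$, and only a dense set of parameters. The case $N=1$ is clear. For $N\ge2$, we may assume that one term, with parameters $\alpha,\beta,z,\sigma$, has strictly smaller width than the others. The sum of the others equals $\gamma_\sigma*\tilde G$ for some $\tilde G\in\mathcal G_{N-1}$. We may also assume $\beta\ne0$ and $\tilde G(z)\ne0$.

Add to $\tilde G$ an atom of mass $\alpha+\beta/u$ at $z$ and an atom of mass $-\beta/u$ at $z+u$. As $u\downarrow0$, the convolution of the result with $\gamma_\sigma$ tends pointwise to $G$. For small $u$, the two masses have opposite signs, and $\tilde G$ has constant sign on a neighborhood of $[z,z+u]$.

Approximate the atoms by disjoint narrow rectangular bumps of the same masses, with heights larger than $\|\tilde G\|_\infty$. This reverses the sign of $\tilde G$ on exactly one small interval, so it adds at most two sign changes. Now convolve with $\gamma_\sigma$, pass to the two limits, and use induction. ∎

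**Lemma A.2.** *There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ be an integer, let $2\log n+40\le\ell\le n$, and let $0<b\le e^{-\ell}/n$. Let $W$ be entire, real on $\mathbb R$, and bounded by $2$ on the complex unit disc. Let $\mathcal X$ be a translate of $e^{-2n}\mathbb Z$. If $G\in\mathcal G_N$ with $N\le n\ell/2$, then*
$$\max_{y\in\mathcal X\cap[-1,1]}\big|\Phi(y/b)-W(y)-G(y)\big|\ge e^{-6n}.$$

*Proof.* We build an approximation $H$ whose error changes sign about four times per term, and then apply Lemma A.1 to $H-G$. All implied constants are absolute.

*An oscillating sum.* Let $g(v)=\frac2{\sqrt\pi}\exp(v-e^{2v})$. This is a Schwartz function with Fourier transform
$$
\hat g(\omega)=\int g(v)e^{-i\omega v}dv=\frac{\Gamma((1-i\omega)/2)}{\sqrt\pi},\qquad|\hat g(\omega)|=\cosh(\pi\omega/2)^{-1/2}.
$$
Poisson summation gives, for some phase $\theta$ and uniformly in $v\in\mathbb R$,
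$$
\frac1n\sum_{j\in\mathbb Z}g\Big(v+\frac jn\Big)=\sum_{k\in\mathbb Z}\hat g(2\pi nk)e^{2\pi inkv}=1+2A\cos(2\pi nv+\theta)+O(e^{-\pi^2n}),
$$
where $A=\cosh(\pi^2n)^{-1/2}\ge e^{-5n}$. Define
$$g_j(y)=\frac2{n\sqrt\pi}\,e^{j/n}\,y\exp(-e^{2j/n}y^2)\in\mathcal G_1 .$$
Taking $v=\log|y|$, we obtain for real $y\ne0$
$$
\sum_{j\in\mathbb Z}g_j(y)=\operatorname{sign}(y)\big(1+2A\cos(2\pi n\log|y|+\theta)\big)+O(e^{-6n}). \tag{15}
$$

*Truncation.* Let $\mathcal I=\{y\in\mathbb R:e^{-\ell}\le|y|\le e^{-6}\}$ and $J=\lceil n(\ell+\log n)\rceil$. Since $g$ decreases on $[0,\infty)$, for $y\in\mathcal I$ we have
$$\sum_{j>J}|g_j(y)|\le\int_{\log n}^\infty g\le e^{-n^2}.$$
The function $W_1=\frac12-W+\frac12\sum_{j\le0}g_j$ is entire and is bounded by an absolute constant on the unit disc. Let $P$ be the Taylor polynomial of degree $n-1$ of $e^{y^2}W_1(y)$ at $0$. Cauchy's estimates give $W_1(y)=P(y)e^{-y^2}+O(e^{-6n})$ on $\mathcal I$. Put
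$$H(y)=P(y)e^{-y^2}+\frac12\sum_{j=1}^Jg_j(y).$$
The first summand is a linear combination of derivatives of $e^{-y^2}$ of order less than $n$. By finite differences, it is a limit of combinations of $n$ translates of $e^{-y^2}$. So $H$ is a pointwise limit of functions in $\mathcal G_{n+J}$.

On $\mathcal I$ we have $|y|/b\ge n$, so $\Phi(y/b)=\frac12+\frac12\operatorname{sign}(y)+O(e^{-n^2/2})$. Together with (15), this gives, for $y\in\mathcal I$,
$$
H(y)=\Phi(y/b)-W(y)+A\operatorname{sign}(y)\cos(2\pi n\log|y|+\theta)+O(e^{-6n}). \tag{16}
$$

*Counting sign changes.* On each half-line, the cosine in (16) has at least $2n(\ell-8)-1$ consecutive extrema with $1-\ell\le\log|y|\le-7$. Move each of them to a nearest point of $\mathcal X$. This changes $\log|y|$ by $O(e^{\ell-2n})=O(e^{-n})$. For large $n$, the points stay in $\mathcal I$ and keep their order, and the cosine keeps its sign and has modulus at least $1/2$ at each of them.

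Suppose the conclusion of the lemma fails. By (16), at these points
$$H-G=A\operatorname{sign}(y)\cos(2\pi n\log|y|+\theta)+O(e^{-6n}).$$
Since $A\ge e^{-5n}$, for large $n$ the function $H-G$ has at least $4n(\ell-8)-4$ sign changes. Lemma A.1 gives
$$4n(\ell-8)-4\le2(N+n+J)\le3n\ell+2n\log n+2n+2 .$$
Thus $\ell\le2\log n+34+6/n$, which contradicts the assumption on $\ell$. ∎

### A.7 Lower Bound for All Methods

We prove Property 3.5. For $\mu\in\mathcal P_s$, the ODE decouples across coordinates. Coordinates $2,\dots,d$ of $\epsilon$ are known functions, and those of the seed are independent randomness. So it suffices to treat $d=1$. Set
$$
n=\Big\lfloor\frac{\log(1/\delta)}{2s+13}\Big\rfloor,\qquad\ell=\min\Big\{n,\ \frac12\log\frac1a\Big\},\qquad\tau=e^{-2n},\qquad\kappa=\tau^{s+3},\qquad b=\sqrt{a^2+\tau^2}.
$$
We take $\delta_s$ small, so that $n$ is large in terms of $s$. Since $a\le n^{-6}$, we have $\ell\ge3\log n\ge2\log n+40$. Also $b\le2e^{-2\ell}\le e^{-\ell}/n$.

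Suppose that a method has success probability at least $1/2$ and expected cost at most $n\ell/8$ for every $\mu\in\mathcal P_s$. By Markov's inequality, for every such $\mu$ it succeeds within $N=\lfloor n\ell/2\rfloor$ evaluations with probability at least $1/4$. We derive a contradiction. This proves the property, because $n\ell/8\ge c_s\log(1/\delta)\log(1/\max\{a,\delta\})$.

**A random data distribution.** Let $y_1,\dots,y_m$ be the points of $\tau\mathbb Z\cap[-5,5]$, so $m\le11/\tau$. For $\xi\sim\mathcal N(0,I_m)$, put
$$q=\gamma_1+\kappa\sum_{j=1}^m\xi_j\,\gamma_\tau(\cdot-y_j),\qquad q_\sigma=q*\gamma_\sigma,\qquad q_0=q .$$
Completing the square gives
$$
\frac{\gamma_\tau(y-y_j)}{\gamma_1(y)}=\frac1\tau\exp\Big(\frac{y_j^2}{2(1-\tau^2)}\Big)\exp\Big(-\frac{1-\tau^2}{2\tau^2}\Big(y-\frac{y_j}{1-\tau^2}\Big)^2\Big).
$$
The derivatives of this ratio of order at most $s$ are bounded by $C_s\tau^{-s-1}$, where $C_s$ depends only on $s$.

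The event $\mathcal V=\{\sum_j|\xi_j|\le100m\}$ has probability at least $0.99$. On $\mathcal V$ we have $q=(1+f)\gamma_1$, with $\|f^{(j)}\|_\infty\le1100\,C_s\tau\le1/100$ for $j\le s$. So on $\mathcal V$ the distribution $\mu=q/\int q$ belongs to $\mathcal P_s$, and for all $\sigma\ge0$,
$$
0<q_\sigma\le1,\qquad\mu_\sigma\le1.03\,\gamma_{\sqrt{1+\sigma^2}}. \tag{17}
$$

**What the method observes.** Fix a seed $z\in\mathbb R$ and the internal randomness of the method. For every $\xi$, whether in $\mathcal V$ or not, answer a query $(x,\sigma)$ by $-\sigma q_\sigma'(x)/q_\sigma(x)$, or by $0$ if the denominator vanishes. On $\mathcal V$ this is the exact predictor of $\mu$. If the method gives no output within $N$ evaluations, set $\hat x=5$.

Let the *transcript* record both $q_\sigma(x)$ and $q_\sigma'(x)$ for every query. Up to known constants, these are the inner products of $\xi$ with the vectors
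$$\big(\gamma_{\tilde\sigma}(x-y_j)\big)_j\quad\text{and}\quad\big(\gamma'_{\tilde\sigma}(x-y_j)\big)_j,\qquad\tilde\sigma=\sqrt{\sigma^2+\tau^2}.$$
Let $\mathcal S\subset\mathbb R^m$ be the span of all these vectors. Every element of $\mathcal S$ has the form $(G(y_j))_j$ with $G\in\mathcal G_N$.

Each query is a function of the earlier transcript. By induction on the queries, conditionally on the full transcript, the projection of $\xi$ onto $\mathcal S$ is fixed and its projection onto $\mathcal S^\perp$ is standard Gaussian on $\mathcal S^\perp$. The output $\hat x$ is a function of the transcript.

**What the method must determine.** In one dimension, the continuity equation shows that $\int_{-\infty}^{x(\sigma)}q_\sigma$ is constant along (1). On $\mathcal V$, the function $q$ is positive and continuous, so this identity extends to $\sigma=0$. By (17), success on $\mathcal V$ therefore implies $|D|\le\delta$, where
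$$
D=\int_{-\infty}^{\hat x}q_a-\int_{-\infty}^zq_T=D_0+\kappa\sum_j\xi_j\Psi(y_j),\qquad\Psi(y)=\Phi\Big(\frac{\hat x-y}b\Big)-\Phi\Big(\frac{z-y}{\sqrt{T^2+\tau^2}}\Big).
$$
Here $D_0$ depends on $\xi$ only through $\hat x$.

Suppose that $|\hat x|\le4$. In the variable $u=\hat x-y$, the grid contains all points in $[-1,1]$ of a translate of $\tau\mathbb Z$. Moreover $\Psi=\Phi(u/b)-W(u)$, with
$$W(u)=\Phi\big((z-\hat x+u)/\sqrt{T^2+\tau^2}\big).$$
For real $\alpha,\beta$ with $|\beta|\le1$, we have $|\Phi(\alpha+i\beta)|\le1+e^{1/2}/\sqrt{2\pi}<2$. Since $T\ge1$, the function $W$ meets the assumptions of Lemma A.2. The class $\mathcal G_N$ is invariant under translation and reflection. So Lemma A.2 shows that $(\Psi(y_j))_j$ has distance at least $e^{-6n}$ from $\mathcal S$ in the maximum norm, and hence also in the Euclidean norm.

Given a transcript with $|\hat x|\le4$, the variable $D$ is thus Gaussian with standard deviation at least $\kappa e^{-6n}=e^{-(2s+12)n}$. Consequently
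$$
\mathbb P_\xi\big(|D|\le\delta,\ |\hat x|\le4\big)\le\delta\,e^{(2s+12)n}\le e^{-n}\le0.01. \tag{18}
$$

**Conclusion.** Draw $\xi$. On $\mathcal V$, draw the seed from $\mu_T$ and run the method. By our supposition, with probability at least $0.99/4$ the event $\mathcal V$ occurs and the method succeeds within $N$ evaluations. We bound this probability from above in two parts.

- *Outputs with $|\hat x|\le4$.* The bound (18) holds for every fixed seed and every value of the internal randomness. By (17), the density of the seed is at most $1.03$ times a density that does not depend on $\xi$. So this part has probability at most $0.0103$.
- *Outputs with $|\hat x|>4$.* Success then forces $|x(a)|>3$. By (17) and $a\le1$, this part has probability at most $1.03\cdot2\Phi(-3/\sqrt2)<0.04$.

The total is less than $0.06$, which contradicts the lower bound $0.99/4$. ∎
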